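\documentclass[reqno,12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ran}{Ran}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\Imag}{\operatorname{Im}}
\newcommand{\QW}{\mathcal{QW}}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbb I}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\mm}{\mathbf m}
\newcommand{\smat}[1]{\left(\begin{smallmatrix}#1\end{smallmatrix}\right)}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Quantum Wasserstein Barycenters:\\ A Short Proof of Gaussian Rigidity}
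\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the Gaussian rigidity theorem of Gerolin and
Lin~\cite{GL}: finitely many Gaussian states, one of which is faithful, have
exactly one $2$-quantum Wasserstein barycenter, and it is Gaussian. The proof
covers any number of modes and treats the quantum-state and quantum-channel
formulations together.

A rank-one perturbation shows that the uncertainty matrix of an optimal coupling
with the faithful input has a large kernel. One differentiation shows that the
characteristic function of the coupling, divided by the Gaussian with the same
moments, is constant along the real parts of this kernel. Every such coupling is
therefore Gaussian, and uniqueness follows by averaging two of them. No convex
duality, symplectic normal form, or Gaussian channel is needed.
\end{abstract}

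\begingroup
\footnotesize
\tableofcontents
\endgroup

\section{Introduction}

This paper concerns the quantum version of the Wasserstein barycenter of Agueh
and Carlier~\cite{AC} that was introduced by Gerolin and Lin~\cite{GL}. Let
$\cS(\cH)$ be the set of states on $\cH:=L_2(\R^m)$, let
$\sigma_s\in\cS(\cH)$ for $s\in[N]:=\{1,\dots,N\}$, and let $\alpha_s>0$ be
weights with sum one. A \emph{$2$-quantum Wasserstein ($2$-QW) barycenter} is a
minimizer of
\begin{equation}\label{eq:bary}
\inf_{\rho\in\cS(\cH)}\sum_{s=1}^N\alpha_s\,\QW_{2,\tau}^2(\rho,\sigma_s),
\qquad
\QW_{2,\tau}^2(\rho,\sigma):=\inf_{\pi\in\Gamma_\tau(\rho,\sigma)}
\Tr\bigl(C^{(\tau)}\pi\bigr).
\end{equation}
The coupling set $\Gamma_\tau$ and the quadratic cost $C^{(\tau)}$ are recalled
in Section~\ref{sec:couplings}. The sign $\tau=+1$ refers to the quantum-state
formulation of Golse--Mouhot--Paul and Caglioti--Golse--Paul~\cite{GMP,CGP}, and
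$\tau=-1$ to the quantum-channel formulation of De Palma--Trevisan~\cite{DPT}.

\medskip\noindent
\textbf{Gaussian inputs.}
A quadratic cost sees only means and covariances. For Gaussian inputs one may
thus replace each coupling by a Gaussian one, as in~\cite[Prop.~7]{DPT}, and
obtain a Gaussian barycenter. The same replacement underlies the formula
of~\cite{HADGH} for the distance between one-mode Gaussian states. It leaves open
whether there are other barycenters. The central theorem of Gerolin and
Lin~\cite[Thm.~2.6]{GL} says that there are none if some input is faithful.

Their proof, the only one we know of, takes about fourteen
pages~\cite[Sec.~5.3 and App.~D]{GL}. They establish Fenchel--Rockafellar duality
with attainment for the covariance problem and deduce uniqueness of the
covariance from complementary slackness. They then bring a covariance matrix and
a dual optimizer into a joint Williamson normal form, split off vacuum modes by a
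Gaussian unitary, and invert a Gaussian channel on the remaining modes.

For probability measures there is a more direct route. Gelbrich's
inequality~\cite{Gel} bounds the Wasserstein distance from below in terms of means
and covariances. If one covariance is nonsingular, equality forces the second
measure to be an affine image of the first; see~\cite{CMT}
and~\cite[Thm.~2.3]{ABCM}. A measure that attains the bound against a
nondegenerate Gaussian is therefore Gaussian. This reasoning is applied to sliced
barycenters in~\cite{DM}. Quantum couplings are not given by maps, so we ask:
\begin{quote}\itshape
Can one see directly that a quantum coupling which attains the covariance bound
against a faithful Gaussian state is itself Gaussian?
\end{quote}
Two short lemmas show that one can, and the rigidity theorem follows at once.

\subsection*{Main contributions and organization of the paper}

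\noindent
\textbf{A direct proof of rigidity.}
We prove~\cite[Thm.~2.6]{GL} under its original hypotheses
(Theorem~\ref{thm:main}), together with the existence statement and the
description of the mean and covariance that it includes
(Theorem~\ref{thm:reduction}). Section~\ref{sec:uniqueness} replaces all
of~\cite[Sec.~5.3 and App.~D]{GL}. The duality theory gives way to the matrix
inequality~\eqref{eq:perturb}, and the normal forms and channels give way to the
identity~\eqref{eq:df}. Uniqueness of the covariance needs no separate proof. No
result of~\cite{GL} is used. Beyond basic operator theory we rely on two textbook
facts, stated in Section~\ref{sec:weyl}.

\medskip\noindent
\textbf{Ideas taken from earlier work.}
Both theorems are due to Gerolin and Lin. So is the insight that a faithful input
forces the uncertainty relation to be saturated in enough directions for the
prescribed marginal to determine the coupling~\cite[Sec.~5.3]{GL}. Our
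contribution is the way in which this saturation is obtained and used. The
reduction in Section~\ref{sec:reduction} is the Gaussian replacement argument
of~\cite{DPT,GL}. That saturation of an uncertainty relation gives an eigenvalue
equation, and hence a first-order differential equation, is the classical way to
find minimum-uncertainty states; see~\cite{Tri} for several observables. Finally,
mixtures of distinct Gaussian barycenters serve in~\cite[Ex.~5.31]{GL} to produce
non-Gaussian ones. Our last step is the contrapositive of that observation.

\medskip\noindent
\textbf{Organization of the paper.}
The results are stated in Section~\ref{sec:results}. Section~\ref{sec:prelim}
fixes conventions and justifies the usual manipulations of second moments. The
proofs are in Section~\ref{sec:proofs}. For completeness,
Appendix~\ref{app:compact} recalls why optimal couplings exist.

\section{Statement of the main results}\label{sec:results}

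From now on $\tau\in\{\pm1\}$ and $\hbar>0$ are fixed, and each $\sigma_s$ is
Gaussian, with mean $\mm_s\in\R^{2m}$ and covariance $\Sigma_s$. Let $\Omega_m$ be
the direct sum of $m$ copies of $\smat{0&1\\-1&0}$, and put
$\overline\mm:=\sum_s\alpha_s\mm_s$. For real $2m\times2m$ matrices
$\Sigma=\Sigma^\top$ and $A$, write
\[
M_s(\Sigma,A):=
\begin{pmatrix}
\Sigma+\frac{i\hbar}{2}\Omega_m&A\\
A^\top&\Sigma_s+\frac{i\tau\hbar}{2}\Omega_m
\end{pmatrix}.
\]
The \emph{covariance problem} of~\cite[Eq.~(2.11)]{GL} reads
\begin{equation}\label{eq:cov}
\begin{aligned}
\text{minimize}\quad
&F(\Sigma,A_1,\dots,A_N):=\Tr\Sigma+\sum_{s=1}^N\alpha_s
\bigl(\Tr\Sigma_s-2\Tr A_s\bigr)\\
\text{subject to}\quad
&M_s(\Sigma,A_s)\succeq0\quad\text{for all }s\in[N].
\end{aligned}
\end{equation}

\begin{theorem}[Gaussian reduction; cf.\ {\cite[Thm.~2.5]{GL}}]
\label{thm:reduction}
Problem~\eqref{eq:cov} has an optimizer, and the following hold.
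\begin{itemize}
\item[(i)] For every optimizer $(\Sigma,A_1,\dots,A_N)$, the Gaussian state with
mean $\overline\mm$ and covariance $\Sigma$ is a barycenter.
\item[(ii)] Let $\rho$ be any barycenter and let
$\pi_s\in\Gamma_\tau(\rho,\sigma_s)$, $s\in[N]$, be optimal couplings. Then these
states have finite second moments, $\rho$ has mean $\overline\mm$, and
$(\Sigma_\rho,A_1,\dots,A_N)$ is an optimizer, where $\Sigma_\rho$ is the
covariance of $\rho$ and $A_s$ is the cross-covariance of $\pi_s$.
\end{itemize}
\end{theorem}

\begin{theorem}[Gaussian rigidity; {\cite[Thm.~2.6]{GL}}]\label{thm:main}
Assume that some input $\sigma_{s_0}$ is faithful, that is,
\begin{equation}\label{eq:faithful}
\Sigma_{s_0}+\frac{i\hbar}{2}\Omega_m\succ0 .
\end{equation}
Then~\eqref{eq:bary} has exactly one minimizer in $\cS(\cH)$. It is the Gaussian
state whose mean is $\overline\mm$ and whose covariance is the first component of
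every optimizer of~\eqref{eq:cov}. Its optimal coupling with $\sigma_{s_0}$ is
also unique and Gaussian.
\end{theorem}

\paragraph{Proof strategy: Gaussianity first, uniqueness second.}
Let $\pi$ be an optimal coupling of a barycenter with $\sigma_{s_0}$, and let $M$
be its uncertainty matrix. Divide the characteristic function of $\pi$ by the
Gaussian with the same moments, and call the quotient $f$. Since $\sigma_{s_0}$ is
Gaussian, $f=1$ on $\{0\}\times\R^{2m}$. By Lemma~\ref{lem:invariance}, $f$ is
invariant under translation by $\Real z$ for every $z\in\ker M$. By
Lemma~\ref{lem:kernel}, these translates of $\{0\}\times\R^{2m}$ cover $\R^{4m}$.
Hence $f\equiv1$ and $\pi$ is Gaussian. The couplings in question thus form a
convex set of Gaussian states, and such a set has at most one element.

\section{Preliminaries}\label{sec:prelim}

\subsection{Weyl systems and Gaussian states}\label{sec:weyl}

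Let $\Theta$ be a real, invertible, skew-symmetric $d\times d$ matrix. A
\emph{Weyl system} is a strongly continuous family of unitaries $W(\xi)$,
$\xi\in\R^d$, such that
\begin{equation}\label{eq:weyl}
W(\xi+\eta)=e^{\frac i2\xi^\top\Theta\eta}\,W(\xi)W(\eta).
\end{equation}
We write $W(t\xi)=e^{itR(\xi)}$ with $R(\xi)$ self-adjoint. The characteristic
function of a state $\pi$ is $\chi_\pi(\xi):=\Tr(\pi W(\xi))$. It satisfies
$\chi_\pi(-\xi)=\overline{\chi_\pi(\xi)}$, and $t\mapsto\chi_\pi(t\xi)$ is the
Fourier transform of the law of the observable $R(\xi)$ in the state $\pi$. The
state is \emph{Gaussian} if, for some real vector $\mm$ and real symmetric matrix
$\Sigma$, its characteristic function is
\[
\gamma_{\mm,\Sigma}(\xi):=\exp\bigl(i\mm^\top\xi-\tfrac12\xi^\top\Sigma\xi\bigr).
\]
All Weyl systems below are irreducible. For these we use two standard facts;
see~\cite[Ch.~5]{Hol1} or~\cite[Sec.~12.3]{Hol2}.
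\begin{itemize}
\item[(F1)] Two states with the same characteristic function are equal.
\item[(F2)] If $\Sigma+\frac i2\Theta\succeq0$, then for every $\mm$ the function
$\gamma_{\mm,\Sigma}$ is the characteristic function of a state.
\end{itemize}

\subsection{Second moments and the uncertainty matrix}\label{sec:moments}

Fix a state $\pi$. We regard $T:=\pi^{1/2}$ as a unit vector in the space of
Hilbert--Schmidt operators, with $\langle X,Y\rangle:=\Tr(X^\dagger Y)$. Left
multiplication by $W(t\xi)$ is a strongly continuous unitary group on this space,
and $\langle T,W(t\xi)T\rangle=\chi_\pi(t\xi)$. So the spectral measure of $T$ for
this group is the law of $R(\xi)$ in $\pi$. By Stone's theorem,
$\Tr(R(\xi)^2\pi)<\infty$ if and only if the derivative
\[
r(\xi):=-i\,\frac{d}{dt}\Big|_{t=0}W(t\xi)T
\]
exists in norm. In that case the first two moments of the law are
$\langle T,r(\xi)\rangle$ and $\|r(\xi)\|^2$. Let $\cD_\pi$ be the set of such
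$\xi$. Differentiating
$W(t\xi+t\eta)T=e^{\frac i2t^2\xi^\top\Theta\eta}W(t\xi)W(t\eta)T$ at $t=0$ shows
that $\cD_\pi$ is a linear subspace and that $r$ is linear on it.

We say that $\pi$ has \emph{finite second moments} if $\cD_\pi=\R^d$. With $(e_j)$
the standard basis, its mean and covariance are then given by
\[
(\mm_\pi)_j:=\langle T,r(e_j)\rangle,\qquad
(\Sigma_\pi)_{jk}:=\Real\langle v_j,v_k\rangle,\qquad
\text{where }v_j:=r(e_j)-(\mm_\pi)_jT .
\]
Thus $R(\xi)$ has mean $\mm_\pi^\top\xi$ and variance $\xi^\top\Sigma_\pi\xi$. In
particular, a state with characteristic function $\gamma_{\mm,\Sigma}$ has finite
second moments, mean $\mm$ and covariance $\Sigma$. We call
$M_\pi:=\Sigma_\pi+\frac i2\Theta$ the \emph{uncertainty matrix} of $\pi$.

\begin{lemma}[Robertson--Schr\"odinger relation in Gram form]\label{lem:gram}
If $\pi$ has finite second moments, then $\chi_\pi$ is of class $C^1$ and
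\begin{equation}\label{eq:dchi}
\partial_j\chi_\pi(\xi)=i\langle r(e_j),W(\xi)T\rangle
+\tfrac i2(\Theta\xi)_j\,\chi_\pi(\xi).
\end{equation}
Moreover $(M_\pi)_{jk}=\langle v_j,v_k\rangle$, so that $M_\pi\succeq0$.
\end{lemma}

\begin{proof}
By~\eqref{eq:weyl},
$\chi_\pi(te_j+\xi)=e^{\frac i2t(\Theta\xi)_j}\langle W(-te_j)T,W(\xi)T\rangle$.
Differentiation at $t=0$ gives~\eqref{eq:dchi}, whose right-hand side is
continuous in $\xi$. Differentiating~\eqref{eq:dchi} along $e_k$ at the origin
gives
\[
\partial_k\partial_j\chi_\pi(0)=-\langle r(e_j),r(e_k)\rangle+\tfrac i2\Theta_{jk}.
\]
The left-hand side is real because $\chi_\pi(-\xi)=\overline{\chi_\pi(\xi)}$.
Hence
$\Imag\langle v_j,v_k\rangle=\Imag\langle r(e_j),r(e_k)\rangle=\frac12\Theta_{jk}$.
\end{proof}

\subsection{Quantum couplings and the quadratic cost}\label{sec:couplings}

Let $\mathbf R=(Q_1,P_1,\dots,Q_m,P_m)$ be the position and momentum operators on
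$\cH$. Then $W_{\mathrm{CCR}}(x):=e^{ix^\top\mathbf R}$ is a Weyl system with
$\Theta=\hbar\Omega_m$. Put $\cH^{(+1)}:=\cH$ and $\cH^{(-1)}:=\cH^*$. For a
bounded operator $B$ on $\cH$, put $B^{(+1)}:=B$ and let $B^{(-1)}$ be the
transpose $\langle\varphi|\mapsto\langle\varphi|B$. On $\cH\otimes\cH^{(\tau)}$ we
use the Weyl system
\[
W(x,y):=W_{\mathrm{CCR}}(x)\otimes W_{\mathrm{CCR}}(y)^{(\tau)},
\qquad
\Theta=\hbar\begin{pmatrix}\Omega_m&0\\0&\tau\Omega_m\end{pmatrix}.
\]
The set $\Gamma_\tau(\rho,\sigma)$ consists of the states $\pi$ on this space with
marginals $\rho$ and $\sigma^{(\tau)}$. By (F1), this means that
\begin{equation}\label{eq:marginals}
\chi_\pi(x,0)=\chi_\rho(x),\qquad\chi_\pi(0,y)=\chi_\sigma(y)
\qquad(x,y\in\R^{2m}).
\end{equation}

The cost $C^{(\tau)}$ is defined as the unique self-adjoint extension of
$\sum_{j=1}^{2m}R(e_j,-e_j)^2$ from the smooth (Schwartz) vectors. The operator
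associated with the closed form $\psi\mapsto\sum_j\|R(e_j,-e_j)\psi\|^2$ is such an
extension, so it equals $C^{(\tau)}$. Expanding $\pi$ in eigenvectors, we get
\begin{equation}\label{eq:cost}
\Tr\bigl(C^{(\tau)}\pi\bigr)
=\sum_{j=1}^{2m}\Tr\bigl(R(e_j,-e_j)^2\pi\bigr)\in[0,+\infty].
\end{equation}
A coupling is \emph{optimal} if it minimizes~\eqref{eq:cost} over
$\Gamma_\tau(\rho,\sigma)$. Optimal couplings always exist
(Lemma~\ref{lem:compact}).

\section{Gaussian \texorpdfstring{$2$}{2}-QW barycenters: reduction and rigidity}
\label{sec:proofs}

\subsection{Reduction to the covariance problem}\label{sec:reduction}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
The feasible set of~\eqref{eq:cov} is closed and contains
$(\frac\hbar2\I_{2m},0,\dots,0)$. Testing $M_s(\Sigma,A_s)\succeq0$ on the vectors
$(e_j,-2e_j)$ gives $4\Tr A_s\le\Tr\Sigma+4\Tr\Sigma_s$, and hence
$F\ge\frac12\Tr\Sigma-\sum_s\alpha_s\Tr\Sigma_s$. On a sublevel set of $F$, the
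positive semidefinite matrices $M_s(\Sigma,A_s)$ therefore have bounded trace. So
the sublevel sets are compact, and $F$ attains its minimum $F_{\min}$.

Let $\rho$ be any state and let $\pi_s\in\Gamma_\tau(\rho,\sigma_s)$, $s\in[N]$,
have finite cost. The subspace $\cD_{\pi_s}$ contains each $(e_j,-e_j)$
by~\eqref{eq:cost} and each $(0,e_j)$ by~\eqref{eq:marginals}, so it is all of
$\R^{4m}$. By~\eqref{eq:marginals} again, $\rho$ has finite second moments and
\[
\mm_{\pi_s}=(\mm_\rho,\mm_s),\qquad M_{\pi_s}=M_s(\Sigma_\rho,A_s),
\]
where the cross-covariance $A_s$ is the upper right block of $\Sigma_{\pi_s}$. The
tuple $(\Sigma_\rho,A_1,\dots,A_N)$ is feasible by Lemma~\ref{lem:gram}.
By~\eqref{eq:cost}, the cost of $\pi_s$ is
$\|\mm_\rho-\mm_s\|^2+\Tr\Sigma_\rho+\Tr\Sigma_s-2\Tr A_s$. With
$c:=\sum_s\alpha_s\|\mm_s-\overline\mm\|^2$, we obtain
\begin{equation}\label{eq:total}
\sum_{s=1}^N\alpha_s\Tr\bigl(C^{(\tau)}\pi_s\bigr)
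=c+\|\mm_\rho-\overline\mm\|^2+F(\Sigma_\rho,A_1,\dots,A_N)\ \ge\ c+F_{\min}.
\end{equation}

Now let $(\Sigma,A_1,\dots,A_N)$ be an optimizer. By (F2) there are Gaussian states
$\pi_s$ with mean $(\overline\mm,\mm_s)$ and uncertainty matrix $M_s(\Sigma,A_s)$.
By~\eqref{eq:marginals}, they couple the Gaussian state with moments
$(\overline\mm,\Sigma)$ to the inputs $\sigma_s$, and they give equality
in~\eqref{eq:total}. This proves (i) and shows that the infimum in~\eqref{eq:bary}
is $c+F_{\min}$. Any barycenter with any choice of optimal couplings must then also
give equality in~\eqref{eq:total}, which proves (ii).
\end{proof}

\subsection{Rigidity with one faithful input}\label{sec:uniqueness}

For a Hermitian $d\times d$ matrix $M$, consider the real linear subspace
\[
K(M):=\{\Real z:\ z\in\mathbb C^d,\ Mz=0\}\subset\R^d .
\]

\begin{lemma}[Optimality forces a large kernel]\label{lem:kernel}
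Let $P\succeq0$ and $Q\succ0$ be Hermitian $n\times n$ matrices, and write
$M(A):=\smat{P&A\\A^\top&Q}$ for real $A$. If $A$ maximizes $\Tr A$ subject to
$M(A)\succeq0$, then
\[
K(M(A))+\bigl(\{0\}\times\R^n\bigr)=\R^{2n}.
\]
\end{lemma}

\begin{proof}
Otherwise some real vector $a=(u,0)\ne0$ is orthogonal to $K(M(A))$. As
$\ker M(A)$ is stable under multiplication by $i$, the vector $a$ is orthogonal to
$\ker M(A)$. Hence $aa^\top\preceq M(A)$ once $u$ is scaled to be small enough.
Put $b:=(0,u)$. Since $Q\succ0$, we can also arrange $bb^\top\preceq M(0)$. Then,
for all $t\in\R$,
\begin{equation}\label{eq:perturb}
M(A)+t\,(ab^\top+ba^\top)+t^2M(0)\ \succeq\ (a+tb)(a+tb)^\top\ \succeq\ 0 .
\end{equation}
The left-hand side equals $(1+t^2)M(A_t)$, where $A_t:=(A+t\,uu^\top)/(1+t^2)$.
So every $A_t$ is feasible. But $A_0=A$ and
$\frac{d}{dt}\big|_{t=0}\Tr A_t=\|u\|^2>0$, contradicting maximality.
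\end{proof}

\begin{lemma}[Invariance along the kernel]\label{lem:invariance}
Let $\pi$ be a state with finite second moments, and put
$f_\pi:=\chi_\pi/\gamma_{\mm_\pi,\Sigma_\pi}$. Then
$f_\pi(\xi+\kappa)=f_\pi(\xi)$ for all $\xi\in\R^d$ and $\kappa\in K(M_\pi)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:gram}, $f_\pi$ is of class $C^1$ and
\begin{equation}\label{eq:df}
\begin{aligned}
\gamma_{\mm_\pi,\Sigma_\pi}(\xi)\,\partial_jf_\pi(\xi)
&=\partial_j\chi_\pi(\xi)+(\Sigma_\pi\xi-i\mm_\pi)_j\,\chi_\pi(\xi)\\
&=i\langle v_j,W(\xi)T\rangle+(M_\pi\xi)_j\,\chi_\pi(\xi).
\end{aligned}
\end{equation}
Let $M_\pi z=0$. Then $z^\dagger M_\pi=0$ and
$\|\sum_jz_jv_j\|^2=z^\dagger M_\pi z=0$. Multiplying~\eqref{eq:df} by
$\overline{z_j}$ and summing over $j$, we find that $z^\dagger\nabla f_\pi=0$
everywhere. Since $f_\pi(-\xi)=\overline{f_\pi(\xi)}$, we also have
$z^\top\nabla f_\pi(\xi)=-\overline{z^\dagger\nabla f_\pi(-\xi)}=0$. Adding the two
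identities gives $(\Real z)^\top\nabla f_\pi=0$ everywhere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Pi$ be the set of all optimal couplings between a barycenter and
$\sigma_{s_0}$. Barycenters exist by Theorem~\ref{thm:reduction}, and each is the
first marginal of an element of $\Pi$. We show that $\Pi$ consists of a single
Gaussian state. The description of the barycenter then follows from
Theorem~\ref{thm:reduction}(i).

\emph{Gaussianity.}
Let $\pi\in\Pi$ have first marginal $\rho$ and cross-covariance $A$. Choose optimal
couplings of $\rho$ with the other inputs and apply
Theorem~\ref{thm:reduction}(ii). The variable $A_{s_0}$ enters~\eqref{eq:cov} only
through the constraint with index $s_0$ and the term $-2\alpha_{s_0}\Tr A_{s_0}$.
Hence $A$ maximizes the trace subject to $M_{s_0}(\Sigma_\rho,A)\succeq0$. The
lower right block of this matrix is positive definite, by~\eqref{eq:faithful} if
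$\tau=+1$ and by its complex conjugate if $\tau=-1$. By Lemma~\ref{lem:kernel},
every $\xi\in\R^{4m}$ can be written as $\kappa+(0,y)$ with $\kappa\in K(M_\pi)$.
Lemma~\ref{lem:invariance} and~\eqref{eq:marginals} give
\[
f_\pi(\xi)=f_\pi(0,y)
=\frac{\chi_{\sigma_{s_0}}(y)}{\gamma_{\mm_{s_0},\Sigma_{s_0}}(y)}=1 .
\]
So $\pi$ is Gaussian. Its mean is $(\overline\mm,\mm_{s_0})$.

\emph{Uniqueness.}
Let $\pi,\pi'\in\Pi$. Complete each to a family of optimal couplings with all the
inputs, and average the two families. The marginals and the total cost are affine,
so the averaged family has a common first marginal and attains the infimum
in~\eqref{eq:bary}. Hence $\frac12(\pi+\pi')\in\Pi$, and this state is Gaussian
too. Its covariance is $\frac12(\Sigma_\pi+\Sigma_{\pi'})$, because $\pi$ and
$\pi'$ have the same mean. Put $g:=\gamma_{0,\Sigma_\pi}>0$ and
$g':=\gamma_{0,\Sigma_{\pi'}}>0$. After cancelling the common phase, the identity
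$\chi_{(\pi+\pi')/2}=\frac12(\chi_\pi+\chi_{\pi'})$ becomes
\[
\sqrt{gg'}=\tfrac12(g+g').
\]
This forces $g=g'$, and (F1) gives $\pi=\pi'$.
\end{proof}

\begin{remark}[Nonfaithful inputs]
Faithfulness was used only to obtain $bb^\top\preceq M(0)$, and the proof shows
what remains true without it. Fix any $s\in[N]$ and put
$L_s:=\R^{2m}\cap\Ran(\Sigma_s+\frac{i\tau\hbar}2\Omega_m)$. Let $\pi$ be an optimal
coupling of a barycenter $\rho$ with $\sigma_s$. In~\eqref{eq:perturb} we may take
$b=(0,w)$ for any small $w\in L_s$, and we get $u^\top w=0$ whenever
$(u,0)\perp K(M_\pi)$. So the projection of $K(M_\pi)$ to the first factor contains
$L_s$, and Lemma~\ref{lem:invariance} gives $f_\pi=1$ on $L_s\times\R^{2m}$. Every
barycenter of Gaussian inputs therefore satisfies
$\chi_\rho=\gamma_{\overline\mm,\Sigma_\rho}$ on $L_1\cup\dots\cup L_N$. The
non-Gaussian barycenters in~\cite[Ex.~5.31]{GL} show that this identity can fail
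elsewhere.
\end{remark}

\appendix
\section{Compactness of the set of couplings}\label{app:compact}

The following fact is well known; see~\cite{CGP,DPT}.

\begin{lemma}[Existence of optimal couplings]\label{lem:compact}
For all $\rho,\sigma\in\cS(\cH)$, the infimum defining
$\QW_{2,\tau}^2(\rho,\sigma)$ is attained in $[0,+\infty]$.
\end{lemma}

\begin{proof}
The set $\Gamma_\tau(\rho,\sigma)$ contains $\rho\otimes\sigma^{(\tau)}$ and is
closed in trace norm. Given $\varepsilon>0$, choose finite-rank orthogonal
projections $E_1,E_2$ with
$\Tr(\rho(\I-E_1))+\Tr(\sigma^{(\tau)}(\I-E_2))\le\varepsilon^2$, and put
$E:=E_1\otimes E_2$. Since $\I-E\le(\I-E_1)\otimes\I+\I\otimes(\I-E_2)$, every
coupling $\pi$ satisfies $\Tr(\pi(\I-E))\le\varepsilon^2$. By the Cauchy--Schwarz
inequality,
\[
\|\pi-E\pi E\|_1\le2\|(\I-E)\pi\|_1\le2\sqrt{\Tr(\pi(\I-E))}\le2\varepsilon .
\]
The operators $E\pi E$ form a bounded subset of a finite-dimensional space. So
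$\Gamma_\tau(\rho,\sigma)$ is totally bounded, hence compact. The cost is lower
semicontinuous, being the supremum over $n$ of the continuous maps
$\pi\mapsto\Tr(\min(C^{(\tau)},n)\,\pi)$.
\end{proof}

\end{document}
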